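\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}

\title{A Short Proof of the Representation-Rationalizability Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model in RLHF reads each response through an embedding and gives it one score. It therefore loses accuracy when the embedding merges responses, and again when the remaining preferences form Condorcet cycles. Dong, Yu and Poupart proved a lower bound on the excess cross-entropy loss with one term for each effect. Their proof decomposes the loss and estimates the two parts separately, using a curvature bound that holds on a restricted class of rewards. We obtain both terms by averaging a single tangent-line inequality. The point of tangency is the win probability seen by the embedding, shifted by a constant around each cycle, and this choice makes the reward cancel. The proof takes about half a page. It also removes the restriction on the reward and gives a cycle term that needs no curvature weights and is at least as large as the original one.
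\end{abstract}

\section{Introduction}

Why must a scalar reward pay for a preference cycle? Consider a reward $r(x,y)=g(\phi_d(x,y))$ that applies a score head $g$ to a $d$-dimensional embedding of a prompt $x$ and a response $y$. The main theorem of \citet[Theorem~4.1]{dong2026} bounds its excess loss from below by an embedding error plus a weighted probability of Condorcet cycles. A finer embedding reduces the first term and may reveal cycles that raise the second. They call this the representation-rationalizability tradeoff.

Their proof has four stages. An exact decomposition splits the excess loss into an embedding loss and an agreement cost (their Proposition~4.1). Pinsker's inequality handles the first part (Proposition~4.2). Local strong convexity and a weighted Cauchy--Schwarz argument bound the second part by squared cycle sums of log-odds (Theorem~4.2). These sums are then estimated on Condorcet cycles (Lemma~4.2). The logistic loss flattens at infinity, so the third stage confines every reward difference to an interval that depends on the pair, and carries the resulting curvatures along as weights.

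We give a direct proof. The loss on a pair is convex in the reward difference, so it lies above each of its tangent lines. On the three pairs of a triplet we choose \emph{parallel} tangents. The three reward differences add up to zero, and hence the sum of the tangents does not depend on the reward. Pinsker's inequality bounds what is left, and both terms of the theorem come from expanding one square.

This argument shares Pinsker's inequality, conditioning on the embedding, and summation around a random triplet with the original. It has no loss decomposition, local curvature estimate, Cauchy--Schwarz step or cycle sums of log-odds. Because a tangent bound holds on the whole real line, the result covers every reward built on the embedding. In particular it covers loss minimizers, which the original hypothesis can exclude.

\section{Related Work}

\paragraph{Cycles and Scalar Rewards}
The model, the two error terms and the bound to be proved are due to \citet{dong2026}, and theirs is the only earlier proof we know. \citet{jiang2011} separate comparison data into score differences and cyclic components by combinatorial Hodge theory. With this decomposition, \citet[Proposition~7]{xing2026} computes the KL error of the best scalar reward to second order when all log-odds are small. \citet{georgakopoulos2016} test the Bradley-Terry condition by sampling triangles. \citet[Appendix~B]{han2026} bound the KL divergence from purely cyclic outcomes to any Bradley-Terry model by a sum that telescopes around the cycle. Their calculation is the case of parallel tangents in which every win is certain.

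\paragraph{Bradley-Terry Models and Maximum Entropy}
\citet{joe1988} shows that the model of \citet{bradley1952} maximizes entropy among win probabilities with prescribed mean scores. In their treatment of this result, \citet[Section~3.2]{aldous2018} shift the probabilities around a triangle, which preserves the scores, in order to raise the entropy. The link between the Bradley-Terry fit and mean scores appears in RLHF as the Borda count characterization of \citet{siththaranjan2024}. Our proof can be read as weak duality for Joe's problem on a random triplet, and the triangle shift is the same classical move. What we add is the observation that a shift by the cycle margin, made after conditioning on the embedding, yields the entire tradeoff bound.

\section{RLHF Setup}

We use the setting and notation of \citet{dong2026}. All functions are measurable and all logarithms are natural.

\paragraph{Preference Model}
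Let $\gX$ and $\gY$ be the spaces of prompts and responses. A prompt $x$ is drawn from $\nu$, and responses are then drawn independently from $\mu_x$. There are $n$ annotators with real-valued utilities $u_1,\dots,u_n$. Their pooled win probability is
\[
  \bar p(x,y,y')=\frac1n\sum_{i=1}^n F\bigl(u_i(x,y)-u_i(x,y')\bigr),
  \qquad F(t)=\frac{1}{1+e^{-t}}.
\]
The proof uses only that $0<\bar p<1$.

\paragraph{Reward Learning}
Fix an embedding $\phi_d:\gX\times\gY\to\R^d$ and a reward $r=g\circ\phi_d$ with $g:\R^d\to\R$. Put $\Delta r(x,y,y')=r(x,y)-r(x,y')$. The cross-entropy of the prediction $F(t)$ against a win probability $p$ is
\begin{equation}\label{eq:ce}
  -p\log F(t)-(1-p)\log\bigl(1-F(t)\bigr)=\log(1+e^t)-pt.
\end{equation}
The loss $\gL(r)$ is the mean of (\ref{eq:ce}) at $p=\bar p$ and $t=\Delta r$, over $x\sim\nu$ and $(y,y')\sim\mu_x^{\otimes2}$. The Bayes loss $\gL^\ast$ is the mean binary entropy of $\bar p$. Writing $\KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, we thus have
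\[
  \gL(r)-\gL^\ast=\E\bigl[\KL\bigl(\bar p\,\|\,F(\Delta r)\bigr)\bigr]\in[0,\infty].
\]
The embedding-induced win probability and the embedding error are
\[
  \tilde p_{\phi_d}(x,y,y')=\E\bigl[\bar p(x,y,y')\mid x,\phi_d(x,y),\phi_d(x,y')\bigr],
  \qquad
  e_d=\E\bigl[(\bar p-\tilde p_{\phi_d})^2\bigr].
\]
We abbreviate $\tilde p_{\phi_d}$ to $\tilde p$. It lies in $(0,1)$ almost surely.

\section{The Tradeoff from Parallel Tangents}\label{sec:main}

The proof is guided by one question:
\begin{center}
\textit{Which changes to the win probabilities leave the loss of every reward unchanged?}
\end{center}
A single symmetric cycle, as in Example~4.1 of \citet{dong2026}, suggests the answer.

\begin{example}
Suppose that $y_1$ beats $y_2$, $y_2$ beats $y_3$ and $y_3$ beats $y_1$, each with probability $\frac12+\delta$. The corresponding reward differences satisfy $t_1+t_2+t_3=0$. By (\ref{eq:ce}), lowering all three probabilities by $\delta$ changes the total cross-entropy by $\delta(t_1+t_2+t_3)=0$. Every reward therefore pays what it would pay on three fair coins, which is at least $3\log2$. The Bayes predictor pays less, since the true coins are biased.
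\end{example}

For the general statement, draw $x\sim\nu$ and $(y_1,y_2,y_3)\sim\mu_x^{\otimes3}$, and set $y_4=y_1$. For $j=1,2,3$, let $\bar p_j$, $\tilde p_j$ and $t_j$ be the values of $\bar p$, $\tilde p$ and $\Delta r$ at $(x,y_j,y_{j+1})$.

\begin{defn}[Cycle probabilities; \citealp{dong2026}]\label{def:cycle}
For $\delta\in(0,\frac12)$, let
\[
  \sigma=
  \begin{cases}
    +1 & \text{if } \tilde p_1,\tilde p_2,\tilde p_3\ge\frac12+\delta,\\
    -1 & \text{if } \tilde p_1,\tilde p_2,\tilde p_3\le\frac12-\delta,\\
    0 & \text{otherwise.}
  \end{cases}
\]
The triplet is a $\delta$-Condorcet cycle when $\sigma\ne0$. The unweighted and curvature-weighted cycle probabilities are
\[
  P_d^\delta=\Prob(\sigma\neq0),
  \qquad
  \bar P_d^\delta=\E\Bigl[\mathbf 1_{\{\sigma\ne0\}}\,\min_{j}\tilde p_j(1-\tilde p_j)\Bigr].
\]
We also write $\ell_\delta=F^{-1}(\frac12+\delta)=\log\frac{1+2\delta}{1-2\delta}$.
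\end{defn}

\begin{thm}\label{thm:main}
Let $d\ge0$ and $\delta\in(0,\frac12)$. For every embedding $\phi_d$ and every reward $r=g\circ\phi_d$,
\begin{equation}\label{eq:main}
  \gL(r)-\gL^\ast
  \;\ge\;2e_d+2\delta^2P_d^\delta
  \;\ge\;2e_d+\frac{\ell_\delta^2}{2}\,\bar P_d^\delta.
\end{equation}
\end{thm}

The main theorem of \citet{dong2026} is the inequality between the two ends of (\ref{eq:main}), for rewards in the class
\[
  \mathcal R_d=\bigl\{r=g\circ\phi_d:\ |\Delta r|\le|F^{-1}(\tilde p)|\text{ on every pair}\bigr\}.
\]
The three subsections below contain the complete proof of Theorem~\ref{thm:main}. The appendices support only the following remarks.

\begin{rem}[Scope and constants]\label{rem:scope}
The class $\mathcal R_d$ can miss every minimizer of $\gL$, even with three responses. The coefficient of $e_d$ in (\ref{eq:main}) is optimal, and the coefficient of $P_d^\delta$ is optimal to within a factor of $3$ as $\delta\to0$. Appendix~\ref{app:examples} gives the examples.
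\end{rem}

\begin{rem}[DPO extension]
Since no bound on the reward is required, the theorem also applies to the implicit reward of direct preference optimization (DPO). See Appendix~\ref{app:dpo}.
\end{rem}

\subsection{Tangent Lower Bound on a Single Pair}

We first take a tangent to the loss, at a point $s$ that will be chosen later.

\begin{lem}\label{lem:tangent}
For all $p,s\in(0,1)$ and $t\in\R$,
\[
  \KL\bigl(p\,\|\,F(t)\bigr)\ge 2(p-s)^2+(p-s)\bigl(F^{-1}(s)-t\bigr).
\]
\end{lem}

\begin{proof}
By (\ref{eq:ce}), the left side has derivative $F(t)-p$ in $t$. It is therefore convex and lies above its tangent at $t=F^{-1}(s)$, which is $\KL(p\|s)+(p-s)(F^{-1}(s)-t)$. Now apply Pinsker's inequality $\KL(p\|s)\ge2(p-s)^2$. This inequality holds because $p\mapsto\KL(p\|s)$ vanishes with its derivative at $s$ and has second derivative $\frac1{p(1-p)}\ge4$.
\end{proof}

\subsection{Cancellation Around a Triplet}

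The slope in Lemma~\ref{lem:tangent} is $s-p$. We choose $s$ so that, given the embeddings, the mean slope is the same on all three pairs.

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:main}]
Let $\gG$ be the sigma-field generated by $x$ and the three embeddings $\phi_d(x,y_j)$. Then $\tilde p_j$, $t_j$ and $\sigma$ are $\gG$-measurable. Also $\E[\bar p_j\mid\gG]=\tilde p_j$, because the third response is independent of $(y_j,y_{j+1})$ given $x$. Set
\[
  s_j=\tilde p_j-\delta\sigma.
\]
On a cycle this moves $\tilde p_j$ toward $\frac12$ without passing it, and elsewhere it changes nothing. Hence $s_j\in(0,1)$ and $\sigma F^{-1}(s_j)\ge0$.

Apply Lemma~\ref{lem:tangent} with $(p,s,t)=(\bar p_j,s_j,t_j)$ and condition on $\gG$. In $\bar p_j-s_j=(\bar p_j-\tilde p_j)+\delta\sigma$ the first summand has conditional mean zero, so
\[
  \E\bigl[\KL(\bar p_j\|F(t_j))\mid\gG\bigr]
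  \ge 2\,\E\bigl[(\bar p_j-\tilde p_j)^2\mid\gG\bigr]+2\delta^2\sigma^2
  +\underbrace{\delta\sigma F^{-1}(s_j)}_{\ge\,0}-\,\delta\sigma t_j.
\]
Average over $j=1,2,3$. The last term disappears because $t_1+t_2+t_3=0$. Each $(x,y_j,y_{j+1})$ is distributed as $(x,y,y')$, so taking expectations gives $\gL(r)-\gL^\ast\ge2e_d+2\delta^2P_d^\delta$.
\end{proof}

No integrability assumption is needed here. Given $\gG$, the numbers $t_j$ and $F^{-1}(s_j)$ are fixed and $\bar p_j$ is bounded, and the final expectation involves only nonnegative terms.

\subsection{Recovering the Curvature Weights}

The weights enter only when we compare our bound with the original statement.

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:main}]
Put $v=\ell_\delta/2>0$, so that $2\delta=\tanh v$. On a cycle, $\tilde p_j(1-\tilde p_j)\le\frac14-\delta^2=1/(4\cosh^2v)$. Since $v\le\sinh v$,
\[
  \frac{\ell_\delta^2}{2}\,\bar P_d^\delta
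  \le\frac{v^2}{2\cosh^2v}\,P_d^\delta
  \le\frac{\tanh^2v}{2}\,P_d^\delta
  =2\delta^2P_d^\delta.\qedhere
\]
\end{proof}

\section{Conclusion}

The tradeoff bound follows from one tangent inequality, averaged over the three pairs of a random triplet. A constant shift around a cycle is invisible to every scalar reward. The mean squared distance from the true win probability to the shifted one is $e_d+\delta^2P_d^\delta$, and the excess loss is at least twice this quantity. The reward restriction and the curvature weights in the original statement can both be dropped. We have not determined the best coefficient of $P_d^\delta$.

\paragraph{Broader Impact}
This paper simplifies a mathematical argument and involves no data or trained models. It shows that a known limitation of scalar rewards persists when their scores are unconstrained.

\appendix

\section{Proofs for Remark~\ref{rem:scope}}\label{app:examples}

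Each example has one prompt and uniformly distributed responses. Write
\[
  K(\varepsilon)=\KL\bigl(\tfrac12+\varepsilon\,\big\|\,\tfrac12\bigr)=2\varepsilon^2+O(\varepsilon^4).
\]

\paragraph{The class $\mathcal R_d$.}
Take responses $a,b,c$, an injective embedding, and three annotators whose utility vectors are $(h,0,0)$, $(h,h,0)$ and $(0,h,2h)$ with $h=\log2$. Then $\bar p(a,b)=\bar p(b,c)=\frac12$ and $\bar p(a,c)=\frac{23}{45}$. The two ties force every $r\in\mathcal R_d$ to be constant. At a constant reward,
\[
  \frac{\partial\gL}{\partial r(a)}=\frac29\Bigl(\frac12-\frac{23}{45}\Bigr)\neq0.
\]
Hence no member of $\mathcal R_d$ minimizes $\gL$ among rewards built on this embedding.

\paragraph{The coefficient of $e_d$.}
Take responses $a,b$, one annotator with $\bar p(a,b)=\frac12+\varepsilon$, a constant embedding and $r=0$. Then $\tilde p=\frac12$, $P_d^\delta=0$ and $e_d=\varepsilon^2/2$. The excess loss is $K(\varepsilon)/2$, and its ratio to $e_d$ tends to $2$ as $\varepsilon\to0$.

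\paragraph{The coefficient of $P_d^\delta$.}
Take three responses, an injective embedding and $r=0$. Give three annotators the cyclic rotations of the utility vector $(2h,h,0)$, where $h>0$. Each pair around the cycle has win probability
\[
  \tfrac13\bigl(2F(h)+F(-2h)\bigr)=:\tfrac12+\delta.
\]
Here $\delta>0$ by strict concavity of $F$ on $[0,\infty)$, and $\delta\to0$ as $h\to0$. The cycles are exactly the triplets of distinct responses, so $P_d^\delta=\frac29$. Moreover $e_d=0$ and
\[
  \gL(r)-\gL^\ast=\tfrac23K(\delta)=\bigl(6\delta^2+O(\delta^4)\bigr)P_d^\delta.
\]

\section{Extension to Direct Preference Optimization}\label{app:dpo}

For a policy $\pi$, a reference policy $\pi_{\mathrm{ref}}$ and $\lambda>0$, the DPO loss of \citet{rafailov2023} is $\gL_{\mathrm{DPO}}(\pi)=\gL(r_\pi)$, where
\[
  r_\pi(x,y)=\lambda\log\frac{\pi(y\mid x)}{\pi_{\mathrm{ref}}(y\mid x)}.
\]
Let $\Phi$ map $\gX\times\gY$ to any measurable space. For instance, $\Phi(x,y)$ may be the sequence of prefix features used by \citet[Appendix~C]{dong2026}. Define $e_\Phi$, $P_\Phi^\delta$ and $\bar P_\Phi^\delta$ as above, with $\Phi$ replacing $\phi_d$.

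\begin{cor}
If $r_\pi$ is a real-valued measurable function of $\Phi$, then for every $\delta\in(0,\frac12)$,
\[
  \gL_{\mathrm{DPO}}(\pi)-\gL^\ast
  \ge2e_\Phi+2\delta^2P_\Phi^\delta
  \ge2e_\Phi+\frac{\ell_\delta^2}{2}\,\bar P_\Phi^\delta.
\]
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses the embedding only to generate sigma-fields. It therefore applies with $\Phi$ and $r_\pi$ in place of $\phi_d$ and $r$.
\end{proof}

Theorem~C.1 of \citet{dong2026} is printed with coefficient $8$ on the embedding error. For arbitrary features, which its statement allows, this coefficient must be $2$. The second example of Appendix~\ref{app:examples} shows this when $a$ and $b$ are one-token responses, the features are constant and $\pi=\pi_{\mathrm{ref}}$.

\end{document}
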